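# Clearing Policies Under Ongoing Arrivals: Maximal Stability and the Role of Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Queueing policies are often computed in a clearing model, where no jobs arrive, and then used in a system where arrivals continue. This paper studies when that is safe. Consider a multiclass network with exponential, preemptive services, flexible servers, controlled Markov routing and linear holding costs. We prove that every stationary policy that is optimal for clearing is stable under Poisson arrivals at every load $\rho<1$, although it is computed without the arrival rates. Its cost of recovering from a large surge is asymptotically within a factor $1/(1-\rho)$ of the minimum. The result holds whenever the sets of activities that can run together form a matroid. This condition is exact: for every other downward-closed family, there is a network whose optimal clearing policies are all unstable at a load below one. Mandatory collaboration between servers can make that load arbitrarily small.

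We also treat parallel buffers drained by a finite-state facility, which may involve blocking and non-preemptive service. Optimal clearing policies are stable at every load below one if holding costs are quadratic, or if they are linear and a fallback condition holds. Consequently, in the telehealth clinic of Lu, Lewis and Pender (2026), these policies keep the mean queue of order $1/(1-\rho)$. The same holds for several clinics that share physicians and may hold back triage, provided that all consultations are optional or upstream holding costs are quadratic.

## 1 Introduction

A clinic hit by a surge must decide how to work off its backlog. Lu, Lewis and Pender (2026) study this decision for a telehealth clinic in which a nurse practitioner (NP) triages a patient and then either treats the patient alone or waits for a general physician (GP). They use a *clearing model*: the backlog is given, nobody else arrives, and total holding cost is minimized. This device is common in the control of flexible servers. It gives a finite problem and requires no demand forecast.

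Patients keep arriving, however, so anyone who implements a clearing policy assumes that it will still work. There is reason for doubt. Such a policy treats an empty buffer as empty for good, and it treats an urgent job as a one-time interruption. With arrivals, these interruptions recur and may waste capacity at a positive rate. Natural priority rules are known to be unstable for similar reasons.

We show that optimality for the clearing problem itself rules out this failure in a large class of systems.

1. In exponential, preemptive networks with linear costs whose service constraints form a matroid, every optimal clearing policy is stable at every load below one (Theorem 2.1). This includes all such networks in which each activity occupies one server.
2. No other downward-closed family of constraints gives this guarantee (Theorem 2.2).
3. For parallel buffers served by a finite-state facility, the guarantee holds under quadratic costs, and under linear costs with a fallback condition (Theorem 2.3). This covers the telehealth clinic.

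The proofs use no structural description of the optimal policy. They use the clearing value function $v$ as a Lyapunov function. Service decreases $v$ at the current holding cost rate. We show that arrivals increase $v$ at no more than $\rho$ times that rate, up to a lower-order term.

Sections 1.1 and 1.2 discuss practical implications and earlier work. Section 2 gives the models, the main results and the supporting results. Section 3 applies them to telehealth, and Section 4 concludes. The remaining proofs are in Appendix A.

### 1.1 Managerial insights

- **Stability Without a Forecast.** In the systems covered by Theorems 2.1 and 2.3, one policy serves every arrival vector strictly inside the capacity region.
- **Optional Versus Mandatory Collaboration.** In the clinic network of Section 3, optional consultation is safe. Tasks that require several servers at once can make a clearing policy unstable in a lightly loaded system.
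- **A Simple Safeguard.** For a facility with parallel buffers, computing the policy with quadratic holding costs guarantees stability below capacity.
- **Valuing Capacity.** For a single clinic, the largest throughput under an inexhaustible backlog is the threshold for sustainable demand under the clearing policy.

### 1.2 Literature review

Clearing models of flexible servers and triage appear in Pandelis and Teneketzis (1994), Ahn, Duenyas and Zhang (1999), and Argon, Ziya and Righter (2008). These papers, like Lu, Lewis and Pender (2026), derive the structure of optimal policies in particular systems. To our knowledge, no general stability theorem was available for the resulting policies.

Priority rules can be unstable below capacity, both in networks (Rybko and Stolyar, 1992) and with parallel servers (Harrison, 1998). MaxWeight and its relatives avoid this by following the gradient of a chosen potential (Tassiulas and Ephremides, 1992; Dai and Lin, 2005). Meyn (2009) allows perturbed value functions as potentials, under conditions on their derivatives at the boundary. We use the exact clearing value function and assume nothing about its shape.

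Armony and Bambos (2003) prove maximal stability for policies based on the minimum draining time of a switched system. Georgiadis et al. (2015) prove it in great generality for policies that evacuate one batch while later arrivals are held aside. The policies studied here minimize holding cost and react to each arrival at once.

The closest work is by Chen, Im and Petety (2024), who also follow the optimum of the remaining offline problem. For jobs of known size and adversarial arrivals, they prove competitiveness under speed augmentation when that optimum is supermodular. Through a linear programming relaxation, they cover matroid constraints. Their guarantee is of a different kind from ours. We allow random service and routing through a network, assume no supermodularity, and prove a converse. The mechanism in that converse, capacity lost by prioritizing individual tasks over joint ones, is due to Gurvich and Van Mieghem (2018). We show that clearing optimality forces it for suitable costs.

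## 2 Model Description and Main Results

Both models have $d$ buffers with contents $q\in\mathbb Z_+^d$. Write $|q|=\sum_m q_m$, and let $e_m$ be the $m$th unit vector. Holding costs accrue at rate
$$H(q)=\sum_m h_m q_m^{\alpha},\qquad h_m>0 .$$
The symbol $K$ denotes constants that depend only on the model, and not on the state, the policy or the arrival rates.

**Networks.** Here $\alpha=1$ and the state is $x=q$. There is a finite set $J$ of activities. Activity $j$ serves a job in buffer $b(j)$ and completes at rate $\mu_j>0$. The job then moves to buffer $n$ with probability $P_{jn}$, where $n=0$ means departure and $e_0=0$. From every buffer, some sequence of activities leads to departure with positive probability.

The sets of activities that can run together form a family $\mathcal I$, which contains all singletons and is closed under taking subsets. A set $S\in\mathcal I$ is *feasible* at $x$ if at most $x_m$ of its activities serve buffer $m$, for each $m$. The controller may change the running set at any time. Put
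$$\mathcal L_jf(x)=\mu_j\sum_{n=0}^dP_{jn}\big[f(x-e_{b(j)}+e_n)-f(x)\big],\qquad r(S)=\sum_{j\in S}\mu_j\Big(e_{b(j)}-\sum_nP_{jn}e_n\Big).$$
The *load* of an arrival vector $\lambda\ge0$ is
$$\rho(\lambda)=\min\Big\{\sum_{S\in\mathcal I}a_S:\ a\ge0,\ \lambda\le\sum_{S\in\mathcal I}a_S\,r(S)\Big\}.\tag{2.1}$$

The family $\mathcal I$ is a *matroid* if, whenever $S,I\in\mathcal I$ and $|S|<|I|$, some $j\in I\setminus S$ has $S\cup\{j\}\in\mathcal I$. This holds if each activity occupies one server and each server runs one activity at a time.

**Facilities.** Here $\alpha\in\{1,2\}$ and the state is $x=(q,y)$. The component $y$ is the state of a controlled Markov chain $Y$ with finitely many states and actions. Its transition rates depend only on $y$ and the action, and self-transitions are allowed.

A transition may carry a label $(m,s)$ with $1\le s\le\bar s$. One can think of it as a completion by the $s$th server working on buffer $m$. If $q_m\ge s$, the transition removes one job from buffer $m$ and incurs a nonnegative charge. Otherwise it changes only $y$, at no charge. Until all buffers are empty, cost accrues at rate $H(q)+c(y)$ with $c\ge0$. A given terminal cost $v(0,y)\ge0$ is then paid.

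We assume that some randomized stationary rule makes $Y$ irreducible, and that each label $(m,1)$ is carried by some transition. Let $\xi$ be a stationary state–action distribution of $Y$ under a randomized stationary rule. Let $r_m(\xi)$ be the rate under $\xi$ of transitions labeled $(m,\cdot)$. The load is
$$\rho(\lambda)=\min\{\rho\geq 0:\ \lambda\le\rho\, r(\xi)\text{ for some }\xi\}.\tag{2.2}$$

**Clearing policies.** In either model, let $v(x)$ be the least expected total cost of emptying the buffers without arrivals, over all randomized history-dependent policies. This is a finite stochastic shortest path problem with positive cost rates. Hence $v$ satisfies the optimality equation, and a stationary policy is optimal from every state exactly when it attains that equation at every nonempty state (Bertsekas and Tsitsiklis, 1991). We call such a policy $\pi$ an *optimal clearing policy*. Ties, and actions at $q=0$, are arbitrary. For a network the equation is
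$$H(x)=\max_{S\text{ feasible at }x}\ \sum_{j\in S}\phi_j(x),\qquad \phi_j:=-\mathcal L_jv .\tag{2.3}$$

Let $\mathcal L$ be the generator under $\pi$ without arrivals, and let $u_m(x)=v(x+e_m)-v(x)$. In a network, $\mathcal Lv=-H$. In a facility, $\mathcal Lv\le -H+K$, where the constant is needed only at $q=0$.

Now add independent Poisson arrivals with rates $\lambda$ and keep $\pi$ unchanged. The drift of $v$ becomes
$$\mathcal Lv(x)+\lambda\cdot u(x).\tag{2.4}$$
A policy is *stable* if, from every initial state,
$$\bar Q:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|Q(s)|\,ds<\infty .$$
It is *maximally stable* if it is stable whenever $\rho(\lambda)<1$. No policy is stable when $\rho(\lambda)>1$. Indeed, stability gives times along which $\mathbb E|Q(t)|/t\to0$. Any limit of the expected time allocations along them is feasible for (2.1) or (2.2) with value at most one.

Two further conditions apply to facilities.

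**Assumption F (fallback).** $v(q+ne_m,y)\le v(q,y)+Kn^2$ whenever $q_m=0$ and $n\ge1$.

**Assumption R (regeneration).** There is a state $y_0$ that $Y$ reaches in expected time at most $K$, from every state and under every control.

Assumption F says that jobs added to an empty buffer can be served at a cost that does not grow with the other backlogs. For linear costs it always holds when $d=1$.

### 2.1 Main results

For a network with arrivals, let $R^\pi(x)$ be the expected holding cost under $\pi$ from $x$ until the network first empties. Let $R^*(x)$ be its infimum over all policies, including those that use $\lambda$.

**Theorem 2.1.** *Consider a network in which $\mathcal I$ is a matroid. Let $\pi$ be any optimal clearing policy, and suppose $\rho=\rho(\lambda)<1$.*

1. *The policy $\pi$ is stable, and $\bar Q\le K(1-\rho)^{-3}$.*
2. $\displaystyle\limsup_{|x|\to\infty}R^\pi(x)/R^*(x)\le 1/(1-\rho)$.

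*Proof.* By Proposition 2.4, the drift (2.4) is at most $-(1-\rho)H(x)+K(1+|x|)^{2/3}$. Both statements then follow from Proposition 2.7. ∎

**Theorem 2.2.**

1. *Suppose $\mathcal I$ is not a matroid. Then there are a network with family $\mathcal I$ and arrival rates with $\rho(\lambda)<1$ under which every optimal clearing policy is unstable. Starting empty, $\liminf_t \mathbb E|Q(t)|/t>0$.*
2. *For each $n\ge3$, this occurs at a load of at most $2(\ln n)/n$ in a network with $n$ servers, one individual activity per server, and one activity that requires all $n$ servers.*

*Proof.* A downward-closed family is a matroid if and only if the augmentation property holds for all pairs with $|S\setminus I|=1$ and $|I\setminus S|=2$ (Schrijver, 2003, Chapter 39). So there are a set $A$ and distinct $j_1,j_2,j_3\notin A$ such that
$$A\cup\{j_3\}\in\mathcal I,\quad A\cup\{j_1,j_2\}\in\mathcal I,\quad A\cup\{j_1,j_3\}\notin\mathcal I,\quad A\cup\{j_2,j_3\}\notin\mathcal I .$$
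Let $j_1$ serve buffer 1 and $j_2$ serve buffer 2. Let the $k=|A|+1$ activities of $A\cup\{j_3\}$ serve buffer 3. Any other activities serve a fourth buffer that stays empty. Take the rates and costs of Proposition 2.5, and let
$$\lambda_1=\lambda_2=\tfrac12,\qquad\lambda_3=k-\tfrac23 .$$
Give weight $\frac12$ to $A\cup\{j_1,j_2\}$ and weight $\frac12-\frac1{6k}$ to $A\cup\{j_3\}$ in (2.1). This shows that $\rho(\lambda)<1$.

Drive the completions of $j_1$ and $j_2$ by independent unit-rate Poisson clocks. Then buffers 1 and 2 dominate two independent M/M/1 queues with load $\frac12$. In the long run, at least one of them is therefore nonempty with probability at least $\frac34$. At such times $j_1$ or $j_2$ runs, by Proposition 2.5, so at most $k-1$ activities serve buffer 3. Its long-run departure rate is at most $k-\frac34<\lambda_3$. This proves Statement 1.

For Statement 2, apply Proposition 2.5 with $k=1$. Give all $n+1$ buffers the arrival rate $\epsilon=(\ln n)/n$, so that $\rho\le2\epsilon$. By the same comparison, the joint activity runs for a long-run fraction of time at most $(1-\epsilon)^n\le1/n<\epsilon$. ∎

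**Theorem 2.3.** *Consider a facility with $\alpha=2$, or with $\alpha=1$ and Assumption F. Every optimal clearing policy is maximally stable. If Assumption R also holds, then $\bar Q\le K/(1-\rho)$ whenever $\rho=\rho(\lambda)<1$.*

*Proof.* Insert Proposition 2.6 into (2.4), with $\rho<\rho'<1$. Then apply Statement 1 of Proposition 2.7 with $\beta=\alpha-1$. ∎

**Table 2.1.** Optimal clearing policies at load $\rho<1$.

| Model | Cost | Condition | Conclusion |
|---|---|---|---|
| Network | linear | matroid | stable, $\bar Q=O((1-\rho)^{-3})$ |
| Network | linear | not a matroid | unstable for some rates and costs |
| Facility | linear | Assumption F | stable, and $\bar Q=O((1-\rho)^{-1})$ under R |
| Facility | quadratic | none | stable, and $\bar Q=O((1-\rho)^{-1})$ under R |

The results have the following interpretation.

- A clearing policy prices each new job as if it were the only one to come. In a matroid, one new activity displaces at most one running activity, and compatible new activities can be charged to different running ones. These prices therefore add up to no more than the value of the available capacity.
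- Outside matroids, two new activities may displace the same running activity. Run together, they would interrupt it once. A clearing policy does not wait for the second job, and so interrupts it twice.
- Under quadratic costs a lone job is never urgent enough to cause this waste. A network without rerouting is a facility with one internal state, so Theorem 2.3 repairs all the examples in Theorem 2.2.

The order $1/(1-\rho)$ in Theorem 2.3 cannot be improved in general, since the M/M/1 queue is a special case.

### 2.2 Supporting results

The first three propositions concern only the clearing problem. The last converts drift bounds into performance bounds. All four are proved in Appendix A.2.

**Proposition 2.4.** *In a network in which $\mathcal I$ is a matroid, for all $x$ and $\lambda\geq 0$,*
$$\lambda\cdot u(x)\le\rho(\lambda)\big[H(x)+K(1+|x|)^{2/3}\big].$$

**Proposition 2.5.** *Consider a network with unit rates in which every job departs after one service. Each buffer $m\le n$ is served by a single activity $j_m$ and has $h_m=k(k+1)$. Buffer $n+1$ has $h_{n+1}=1$ and is served by $k$ activities that can all run together. Whenever $q_1+\dots+q_n\ge1$, every optimal clearing policy runs at least one of $j_1,\dots,j_n$.*

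**Proposition 2.6.** *Consider a facility with $\alpha=2$, or with $\alpha=1$ and Assumption F. Put $\omega(q)=(1+|q|)^{\alpha-1}$.*

1. *For each $\lambda$ and $\rho'>\rho(\lambda)$ there is $K'<\infty$ such that $\lambda\cdot u(x)\le\rho'H(q)+K'\omega(q)$ for all $x$.*
2. *Under Assumption R, $\lambda\cdot u(x)\le\rho(\lambda)[H(q)+K\omega(q)]$ for all $x$ and $\lambda$.*

**Proposition 2.7.** *Suppose the drift (2.4) is at most $-\delta H(q)+K'(1+|q|)^\beta$, where $0<\delta\le1$, $0\le\beta\le1$ and $\beta<\alpha$.*

1. *$\bar Q\le K''\delta^{-1/(\alpha-\beta)}$, where $K''$ depends only on $K'$, $\beta$ and the model.*
2. *In a network, $\limsup_{|x|\to\infty}R^\pi(x)/R^*(x)\le1/\delta$.*

## 3 Application to Telehealth Clinics

### 3.1 One clinic

The clinic of Lu, Lewis and Pender (2026) has $C^p$ NPs and $C^G$ GPs. A free NP immediately triages the next waiting patient, at rate $\mu_0$. With probability $p$ the patient has high acuity and must see a GP. Otherwise the NP chooses between independent service at rate $\mu_1$ and collaborative service at rate $\mu_2$. The GPs serve in order of arrival, and the NP stays with the patient throughout. Holding costs at the three stations are linear, with rates $h_0,h_1,h_2>0$.

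Let $\lambda^*$ be the largest long-run throughput of the clinic when the upstream queue never empties.

**Corollary 3.1.** *Fix any $C^p,C^G\geq 1$, any positive rates and holding costs, and any $p\in[0,1)$. Under Poisson arrivals at rate $\lambda<\lambda^*$, every optimal clearing policy is stable and $\bar Q\le K/(1-\lambda/\lambda^*)$. No policy is stable if $\lambda>\lambda^*$.*

### 3.2 Several clinics sharing physicians

Now let $d$ clinics, each with its own NPs, queue, rates, costs and acuity probability $p_m\in[0,1)$, share one first-come-first-served pool of GPs. Downstream services are non-preemptive and have linear holding costs. In this model the controller also chooses how many free NPs perform triage at each clinic, so triage may be held back or suspended. Define $\rho(\lambda)$ by (2.2), using the throughput vectors attainable with inexhaustible queues.

**Corollary 3.2.** *Suppose either that upstream holding costs are linear and every $p_m=0$, or that upstream holding costs are quadratic. If $\rho=\rho(\lambda)<1$, every optimal clearing policy is stable and $\bar Q\le K/(1-\rho)$. No policy is stable if $\rho>1$.*

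Both corollaries are proved in Appendix A.3.

## 4 Conclusion

Optimal clearing policies are maximally stable in exponential, preemptive networks with linear costs and matroid constraints, and no other downward-closed family of constraints guarantees this. For parallel buffers and a finite-state facility, quadratic costs or a fallback condition give the same guarantee. These results support the use of clearing models for surge recovery while arrivals continue.

Several questions remain open. We do not know whether the exponent 3 in Theorem 2.1 is sharp, or whether that theorem extends to non-preemptive networks. Corollary 3.2 does not cover mandatory consultations with linear costs. Finally, the results concern exactly optimal clearing policies, and they do not establish stability for heuristic approximations of them.

## A Appendix

### A.1 Preliminaries for supporting results

Fix an optimal clearing policy $\pi$. Unless arrivals are mentioned, $X(t)$ and $Q(t)$ refer to the clearing process. In both models, removing jobs one at a time shows that
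$$0\le v(x)\le K(1+|q|)^{\alpha+1}.\tag{A.1}$$

For a network, let $S(x)$ be the set that $\pi$ runs at $x$, so that $\mathcal Lf(x)=\sum_{l\in S(x)}\mathcal L_lf(x)$. Define
$$\Gamma_m(x)=\sum_{l\in S(x)}\mu_l\sum_nP_{ln}\big[u_m(x-e_{b(l)}+e_n)-u_m(x)\big]^2,\qquad\Gamma=\sum_m\Gamma_m .$$

**Lemma A.1.** *In a network, the following hold for all $x$ and $m$.*

1. $0\le u_m(x)\le K(1+|x|)$.
2. $\mathcal Lu_m(x)\ge-h_m$.
3. *If $\mathcal I$ is a matroid, then for every $I\in\mathcal I$,*
$$r(I)\cdot u(x)\le H(x)+K\big(1+\sqrt{\Gamma(x)}\big).$$

*Proof of Statement 1.* Starting from $x$, a controller can simulate one extra job in buffer $m$ and follow $\pi$, running only the activities assigned to real jobs. This is feasible because $\mathcal I$ is closed under subsets. It costs at most $v(x+e_m)$, so $u_m\ge0$.

Starting from $x+e_m$, a controller can serve the extra job alone until it departs, and then follow $\pi$. The first phase has expected length at most $K$ and cost rate at most $K(1+|x|)$. ∎

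*Proof of Statement 2.* The set $S(x)$ is feasible at $x+e_m$. By (2.3),
$$\sum_{l\in S(x)}\mathcal L_lv(x+e_m)\ge-H(x)-h_m .$$
Subtract the identity $\sum_{l\in S(x)}\mathcal L_lv(x)=-H(x)$. ∎

*Proof of Statement 3.* Write $S=S(x)$. Each $l\in S$ has $\phi_l(x)\ge0$, since otherwise dropping $l$ would increase the sum in (2.3).

Extend $I$ and $S$ to bases $B_I$ and $B_S$ of the matroid. By the exchange theorem of Brualdi (1969), there is a bijection $\sigma:B_I\to B_S$ that fixes $B_I\cap B_S$ pointwise and makes $(B_S\setminus\{\sigma(j)\})\cup\{j\}$ a base for every $j\in B_I$.

Fix $j\in I$, and put $m=b(j)$ and $S_j=S\setminus\{\sigma(j)\}$. Then $j\notin S_j$ and $S_j\cup\{j\}\in\mathcal I$. This set is feasible at $x+e_m$, because $j$ can serve the added job. Hence (2.3) gives
$$\phi_j(x+e_m)+\sum_{l\in S_j}\phi_l(x+e_m)\le H(x)+h_m .$$
By the definitions,
$$\phi_j(x+e_m)=r(\{j\})\cdot u(x),\qquad \phi_l(x+e_m)=\phi_l(x)-\mathcal L_lu_m(x)\quad(l\in S).$$
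Substituting these and $H(x)=\sum_{l\in S}\phi_l(x)$ yields
$$r(\{j\})\cdot u(x)\le h_m+\phi_{\sigma(j)}(x)\,\mathbb I\{\sigma(j)\in S\}+\sum_{l\in S_j}\mathcal L_lu_m(x).$$
By the Cauchy–Schwarz inequality, the last sum is at most $\big(\Gamma_m(x)\sum_{l\in J}\mu_l\big)^{1/2}$. Now sum over $j\in I$. Since $\sigma$ is injective and $\phi_l(x)\ge0$ on $S$, the middle terms total at most $H(x)$. ∎

For a facility, let $\tau$ be the time at which all buffers are empty, and define
$$\gamma_m(x)=\alpha h_m\,\mathbb E_x\int_0^\tau Q_m(t)^{\alpha-1}\,\mathbb I\{Q_m(t)\ge1\}\,dt .$$
The next lemma shows that $\gamma$ acts as an approximate gradient of $v$.

**Lemma A.2.** *Consider a facility with $\alpha=2$, or with $\alpha=1$ and Assumption F. For every $x=(q,y)$:*

1. $\gamma_m(x)\le Kq_m^2\,\omega(q)$.
2. $u_m(x)\le\gamma_m(x)+K\omega(q)$.
3. *For integer vectors $0\le z\le q$,*
$$v(q-z,y)\le v(q,y)-\gamma(x)\cdot z+K(1+|z|)^3\omega(q).$$

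*Proof.* Run $\pi$ from $(q,y)$. Let a second system start from $(q',y)$ and copy its actions and transitions. This is possible because the rates of $Y$ do not depend on the buffers.

The map $n\mapsto n-\mathbb I\{n\ge s\}$ is nondecreasing and 1-Lipschitz. So $Q_m-Q'_m$ keeps its sign and never grows in absolute value. It can change only when one of the two queues is below $\bar s$. If $q'\le q$, the second system pays only charges that the first also pays, and it finishes no later. Therefore
$$v(q',y)\le v(q,y)-\mathbb E\int_0^\tau\big[H(Q)-H(Q')\big]dt+K .\tag{A.2}$$
For $q'=q-z$, we also have
$$Q_m-Q'_m=z_m\quad\text{as long as }Q_m\ge\bar s+z_m.\tag{A.3}$$
For $q'=q+e_m$, the second system has at most one more job and pays at most one more charge.

**Case 1: $\alpha=2$.** Suppose $q\neq0$. Until $|Q|\le|q|/2$, the cost rate is at least $|q|^2/K$. By (A.1), this phase has expected length at most $K|q|$. Summing over successive halvings gives $\mathbb E\tau\le K\omega(q)$. Statement 1 follows from $\gamma_m\le2h_mq_m\mathbb E\tau$.

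For Statement 2, take $q'=q+e_m$. Then $H(Q')-H(Q)\le h_m(2Q_m+1)$. At time $\tau$ at most one job remains in the second system, and it is cleared at cost at most $K$. Thus $u_m\le\gamma_m+h_m\mathbb E\tau+K$.

For Statement 3, we claim that at all times
$$Q_m^2-(Q'_m)^2\ge2z_mQ_m-K(1+z_m)^2 .$$
If $Q_m\ge\bar s+z_m$, this follows from (A.3). Otherwise the left side is nonnegative and $2z_mQ_m\le 2z_m(\bar s+z_m)$. Insert the claim into (A.2).

**Case 2: $\alpha=1$.** Now $\gamma_m=h_m\mathbb E\tau_m$, where $\tau_m$ is the time at which buffer $m$ empties. Statement 1 is trivial if $q_m=0$. Otherwise apply (A.2) with $q'=q-q_me_m$, and then Assumption F:
$$\gamma_m\le h_m\mathbb E\int_0^\tau Q_m\,dt\le v(q,y)-v(q',y)+K\le Kq_m^2 .$$

For Statement 2, take $q'=q+e_m$ and copy until $\tau_m$. The extra cost up to then is at most $\gamma_m+K$. By Assumption F, the remaining optimal cost of the second system exceeds that of the first by at most $K$.

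For Statement 3, let $\tau'_m$ be the first time that $Q_m<\bar s+z_m$. By (A.3), the integral in (A.2) is at least $\sum_mh_mz_m\tau'_m$. The Markov property and Statement 1 give
$$h_m\mathbb E\tau'_m=\gamma_m(x)-\mathbb E\gamma_m(X(\tau'_m))\ge\gamma_m(x)-K(\bar s+z_m)^2 .$$
Substituting into (A.2) completes the proof. ∎

### A.2 Proofs of supporting results

*Proof of Proposition 2.4.* Write $\rho=\rho(\lambda)$. By (2.1), the inequality $u\ge0$, and Statement 3 of Lemma A.1, every state $x'$ satisfies
$$\lambda\cdot u(x')\le\rho\Big[H(x')+K\big(1+\sqrt{\Gamma(x')}\big)\Big].\tag{A.4}$$
The term $\Gamma$ may be large at particular states. We show that it is small on average along the clearing process, and then transfer the average back to the initial state.

Start the process at $x$ and put $N=1+|x|$. The number of jobs never increases, so the process has finitely many states, and $0\le u_m(X(t))\le KN$. By Statement 2 of Lemma A.1,
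$$\mathcal L(u_m^2)=2u_m\mathcal Lu_m+\Gamma_m\ge\Gamma_m-KN$$
on those states. Dynkin's formula then gives, for every $T>0$,
$$\frac1T\,\mathbb E\int_0^T\Gamma(X(t))\,dt\le K\Big(\frac{N^2}{T}+N\Big).\tag{A.5}$$
Statement 2 of Lemma A.1 and the boundedness of the rates also give
$$u_m(x)\le\mathbb Eu_m(X(t))+h_mt,\qquad \mathbb EH(X(t))\le H(x)+Kt .$$
Multiply the first inequality by $\lambda_m\ge0$, sum over $m$, and average over $t\in[0,T]$. Note that $\sum_m\lambda_mh_m\le K\rho$ by (2.1). Using (A.4), Jensen's inequality and (A.5), we obtain
$$\lambda\cdot u(x)\le\rho\Big[H(x)+K\Big(1+T+\sqrt{N^2/T+N}\Big)\Big].$$
Take $T=N^{2/3}$. ∎

*Proof of Proposition 2.5.* Write $z=q_1+\dots+q_n$ and $w=q_{n+1}$. We first bound the expected emptying time under $\pi$. While some $j_m$ runs, $z$ falls at rate at least one. The expected total duration of such periods is therefore at most $z$.

Consider a nonempty state at which no $j_m$ runs. All activities serving buffer $n+1$ have the same value of $\phi$, and it is positive by (2.3). So $\pi$ runs $\min\{k,w\}$ of them. The expected total time spent in such states is therefore at most
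$$\sum_{i=1}^w\frac1{\min\{k,i\}}\le\frac wk+k-1 .$$
An extra job in buffer $n+1$ can be left until the end and then served in mean time one. Hence
$$u_{n+1}(q)\le w/k+k+z .$$

Suppose that $z\ge1$ and that no $j_m$ runs at $q$. Then $w\ge1$, and (2.3) gives
$$H(q)\le k\,u_{n+1}(q-e_{n+1})\le w-1+k^2+kz<w+k(k+1)z=H(q).$$
This is a contradiction. ∎

*Proof of Proposition 2.6.* Uniformize $Y$ at a fixed rate $M$. Fix a state $y$ and a randomized stationary rule under which $y$ is recurrent. Consider the cycle that starts at $y$ and ends at the first step at which $Y$ is again at $y$. Let $N\ge1$ be its number of steps and $\eta$ its duration. Let $Z_m$ be the number of its transitions labeled $(m,\cdot)$. Then $|Z|\le N$ and $\mathbb E\eta=\mathbb EN/M$. Moreover $\mathbb EZ=r\,\mathbb E\eta$, where $r$ is the throughput vector of the rule on the recurrent class of $y$.

From $x=(q,y)$, use this rule for one cycle and then act optimally. Let $z\le Z$ be the vector of jobs actually removed during the cycle. Since $H(Q(t))\le H(q)$,
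$$v(q,y)\le H(q)\,\mathbb E\eta+K\,\mathbb EN+\mathbb E\,v(q-z,y).$$
The middle term covers the running cost $c$, the charges, and the terminal cost if the buffers empty during the cycle. Statement 3 of Lemma A.2 now gives
$$\gamma(x)\cdot\mathbb Ez\le H(q)\,\mathbb E\eta+K\omega(q)\,\mathbb EN^3 .$$
The inequality $z_m<Z_m$ can hold only if $q_m<\bar s+Z_m$. In that case Statement 1 of Lemma A.2 gives $\gamma_m(x)(Z_m-z_m)\le K\omega(q)N^3$. We may therefore replace $z$ by $Z$ after increasing $K$. Dividing by $\mathbb E\eta\ge1/M$ yields
$$r\cdot\gamma(q,y)\le H(q)+K\omega(q)\,\mathbb EN^3 .\tag{A.6}$$

For Statement 1, choose $\xi$ attaining (2.2). Mix it with a small multiple of the stationary distribution of the rule that selects all actions uniformly. The mixture is stationary for a rule under which $Y$ is irreducible. If the multiple is small enough, its throughput satisfies $\lambda\le\rho' r$. Every $y$ is then recurrent with $\mathbb EN^3<\infty$. Combine (A.6) with Statement 2 of Lemma A.2.

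For Statement 2, use $\xi$ itself. By Assumption R, the corresponding rule has a single recurrent class, which contains $y_0$. The same assumption and the Markov property give the cycle length from $y_0$ a geometric tail, uniformly over all rules. Thus (A.6) gives
$$\lambda\cdot\gamma(q,y_0)\le\rho\,[H(q)+K\omega(q)].$$

From a general state, run $\pi$ until the first time $\eta_0$ at which $Y=y_0$ or the buffers are empty. Then $\mathbb E\eta_0\le K$, and the definition of $\gamma$ gives
$$\gamma_m(x)\le K\omega(q)+\mathbb E\gamma_m(X(\eta_0)).$$
The functions $H$ and $\omega$ do not increase along the path, $\gamma$ vanishes at $q=0$, and $|\lambda|\le M\rho$. Hence $\lambda\cdot\gamma(x)\le\rho[H(q)+K\omega(q)]$. Statement 2 of Lemma A.2 completes the proof. ∎

*Proof of Proposition 2.7.* Here the process includes arrivals. The number of jobs is at most its initial value plus a Poisson variable, and $v$ grows polynomially by (A.1). Dynkin's formula therefore applies. Put $\bar Q_t=t^{-1}\int_0^t\mathbb E|Q(s)|\,ds$. Since $v\ge0$ and $H(q)\ge|q|^\alpha/K$, Jensen's inequality gives
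$$\delta\,\bar Q_t^{\,\alpha}/K\le v(x)/t+K'(1+\bar Q_t)^\beta .$$
Letting $t\to\infty$ proves Statement 1.

For Statement 2, fix $\epsilon>0$. Outside some finite set $B$ containing $0$, the drift is at most $-\delta H/(1+\epsilon)$. The expected cost until the network enters $B$ is thus at most $(1+\epsilon)v(x)/\delta$.

From any state of $B$, the network empties before the next arrival with probability bounded away from zero. The expected cost up to the earlier of these two events is bounded. If the arrival comes first, the state lies in a fixed finite set, from which the expected cost of returning to $B$ is bounded. Hence $R^\pi$ is bounded on $B$, and
$$R^\pi(x)\le(1+\epsilon)v(x)/\delta+\max_BR^\pi .$$

A clearing controller can imitate any policy for the network with arrivals by simulating the arriving jobs, as in Lemma A.1. So $R^*(x)\ge v(x)$. Finally, $v(x)\to\infty$ as $|x|\to\infty$, because each job stays for an expected time bounded away from zero. Let $|x|\to\infty$ and then $\epsilon\to0$. ∎

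### A.3 Proofs of the results on telehealth clinics

*Proof of Corollary 3.1.* Let $n$ count the patients waiting for or in triage. Let $y=(k,\ell)$ count those at the independent and collaborative stations. The action specifies where the next low-acuity patient will be sent.

When $n\ge C^p$, all free NPs perform triage, so the rates of $Y$ do not depend on $n$. On these states the clinic is a facility with
$$d=1,\qquad q=n-C^p,\qquad H(q)=h_0q,\qquad c(y)=h_0C^p+h_1k+h_2\ell .$$
Triage completions carry the label $(1,1)$, and the terminal cost is the clinic's own clearing value at $n=C^p$. The facility and the clinic then have the same value function for $n\ge C^p$, and the load is $\lambda/\lambda^*$.

Assumption F follows from (A.1). Assumption R holds with $y_0=(0,0)$: under any control, there is a probability bounded away from zero that all downstream services finish before another triage does.

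Statement 2 of Proposition 2.6 bounds the drift for $n>C^p$. The remaining states are finite in number, so their drift is at most $K$. The drift is therefore at most $-(1-\lambda/\lambda^*)h_0n+K$ everywhere. The argument for Statement 1 of Proposition 2.7 gives the bound on $\bar Q$.

Now let $\lambda>\lambda^*$. Duality for the linear program defining $\lambda^*$ gives a function $g(y)$ such that $n+g(y)$ has drift at least $\lambda-\lambda^*>0$, under every action, when $n\ge C^p$. Its jumps and their rates are bounded. So from a sufficiently high level it tends to infinity with probability at least $\frac12$, under any policy. Poisson arrivals bring $n$ to such a level repeatedly. Hence $n\to\infty$ almost surely. ∎

*Proof of Corollary 3.2.* Let $q_m$ count the patients waiting for or in triage at clinic $m$. Let $y$ record the number of NPs of each clinic in independent service, together with the ordered list of clinic indices at the collaborative station.

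Because the GPs serve in order of arrival, a patient's expected downstream cost is determined when triage ends. Charge it at that moment, and take $c=0$ and zero terminal cost. This changes the value function by a function of $y$ alone, so it leaves the optimal policies unchanged.

To obtain a facility, allow free NPs to perform triage even when they outnumber the patients. Give the $s$th triaging NP of clinic $m$ the label $(m,s)$. If $q_m<s$, that completion sends a fictitious patient downstream at no charge.

This relaxation does not change $v$. A real controller can simulate any policy of the facility, leaving an NP idle during each fictitious visit. Use the same triage completions, routings and service durations for real patients in both systems. In a first-come-first-served multi-server queue, departure times are nondecreasing in the service durations (Kiefer and Wolfowitz, 1955). Deleting fictitious patients therefore delays no real patient. So every NP is free when the simulation requires it, every real service duration is observed by the time it is needed, and the real cost is no larger.

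It follows that an optimal clearing policy of the clinics is an optimal clearing policy of the facility. With arrivals it generates the same process in both. Every policy of the clinics is also a policy of the facility, so none is stable when $\rho>1$.

Assumption R holds as in the preceding proof, with $y_0$ the state in which no NP is downstream. For quadratic costs, Theorem 2.3 now applies.

For linear costs with every $p_m=0$, it remains to verify Assumption F. Suppose $q_m=0$, and add $n$ patients at clinic $m$. Follow an optimal policy of the original real system, which starts no triage at clinic $m$. Let the first NP of that clinic to become free triage the added patients and treat them independently, one at a time. That NP becomes free in bounded expected time, and no other patient is affected. The added cost is at most $Kn^2$, so Theorem 2.3 applies again. ∎
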